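\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Vs}{\mathcal{V}_{\mathrm{sh}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PH}{\mathbb{P}_{\mathcal H}}
\newcommand{\PW}{\mathbb{P}'_{\mathcal H}}
\newcommand{\PA}{\mathbb{P}_{\mathcal A}}
\newcommand{\PO}{\mathbb{P}_{\mathcal O}}
\newcommand{\PR}{\mathbb{P}_{\mathcal R}}
\newcommand{\PC}{\mathbb{P}_{\mathcal C}}
\newcommand{\PCp}{\mathbb{P}^{+}_{\mathcal C}}
\newcommand{\sy}[1]{\mathbf{#1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\mathit{var}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\nonblock}{\mathit{nonblock}}
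\newcommand{\noerror}{\mathit{noerror}}
\newcommand{\rw}{\rightsquigarrow}
\newcommand{\inapp}[1]{\begin{proof}In Appendix~\ref{#1}.\end{proof}}

\title{Exact Interference Semantics for Real-Time Parallel Programs under Admissible Compilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the run-time errors of programs made of a fixed set of threads with shared variables, mutexes and fixed priorities, where mutex tests store their result in local variables. Miné's interference semantics for these programs is designed to over-approximate the errors that remain possible after nine kinds of compiler transformations. We replace the nine rules with a larger class of \emph{admissible} compilations, which may rewrite the code between two synchronizations in any way that adds no error, no store and no final state to its sequential semantics with interference. We give a semantics that is sound and complete for this class, whether or not the program has data-races. From it we derive a thread-modular semantics that is sound for all admissible compilations and has no false alarm on race-free programs. We also show that Miné's semantics, as printed, can miss errors. We repair it, and prove that our thread-modular semantics is always at least as precise as the repaired one. Finally, when values range over the five-element field, the reachability of an error is PSPACE-complete for admissible compilations, while it is undecidable for the nine rules.
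\end{abstract}

\noindent\textbf{Keywords:} abstract interpretation, parallel programs, weakly consistent memory, completeness.

\section{Introduction}

A static analyzer for embedded multi-threaded software reads the source code, but its verdict must hold for the compiled code. The two can behave differently as soon as the program has a data-race, because a thread can then watch the optimized accesses of another. Miné \cite{mine12} addressed this problem with \emph{interferences}: each thread is analyzed as a sequential program in which a read may also return a value stored by another thread. His main theorem \cite[Thm.~4.1]{mine12} states that a semantics $\PC$ of this kind contains the errors $\PH$ of all interleavings allowed by a real-time scheduler. It states the same for the errors $\PW$ that appear when threads are first rewritten by nine rules modeling compilers and processors.

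Two questions are left open there. The list of rules is not exhaustive, so a transformation outside it needs a new proof. Moreover, $\PC$ has false alarms even on race-free programs, as it forgets the relations between variables and the order of events across threads. Later work recovered precision by changing the hypotheses. There are complete thread-modular semantics for sequential consistency \cite{mine14} and for race-free programs \cite{mukherjee}, relational analyses for sequential consistency \cite{schwarz23}, and analyses for specific hardware models \cite{kusano,suzanne}. We know of no thread-modular semantics that is both sound for the compiled versions of racy programs and exact on race-free ones.

\medskip

In this article, we enlarge the left side of Miné's inclusion and shrink its right side until they meet. We use his language and scheduler, and we assume that the result of a mutex test is stored in a thread-local variable. As in his work, transformations do not cross synchronizations. Our main result is that, for every such program,
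\begin{equation}\label{eq:main}
  \PH\;\subseteq\;\PW\;\subseteq\;\PA\;=\;\PO\;\subseteq\;\PR\;\subseteq\;\PCp ,
\end{equation}
and that \emph{the first five sets are equal when the program is race-free}. The new terms are as follows.
\begin{itemize}
\item $\PA$ collects the errors of all \emph{admissible} compilations. Admissibility is a condition on the sequential semantics of one thread, and does not refer to any list of rules.
\item $\PO$ is an interference semantics of the source program. By the equality $\PA=\PO$, it misses no error, and each error it reports occurs in some admissible compilation.
\item $\PR$ is thread-modular. It handles races with sets of values, as $\PC$ does, and uses relational interferences only at the boundaries of synchronization-free code.
\item $\PCp$ is $\PC$ with one rule repaired. A repair is needed, because we show that $\PH\subseteq\PC$ fails for the printed definition.
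\end{itemize}

Enlarging the class of transformations is what makes an exact semantics computable. With values in the five-element field, membership in $\PA$ is PSPACE-complete, whereas membership in $\PW$ is undecidable with only two threads and two shared variables.

Completeness on racy programs is relative to the admissible class, and a particular compiler may exhibit fewer errors. Our results concern concrete semantics. We explain how $\PR$ is abstracted into a terminating analysis, but we report no implementation.

\subsection*{Organisation}
Section~\ref{sec:prog} recalls the language and $\PC$, and gives the counterexamples and the repair. Section~\ref{sec:weak} defines admissible compilations. Sections~\ref{sec:exact} and~\ref{sec:modular} present $\PO$ and $\PR$, and Sec.~\ref{sec:finite} deals with finite data. Related work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} concludes. Proofs are gathered in the appendix.

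\subsection*{Notations}
For a function $f$ and a partial function $g$, we write $f[g]$ for the function equal to $g$ on $\dom g$ and to $f$ elsewhere. Tuples of sets and set-valued maps are ordered by componentwise inclusion. Sequences of statements are concatenated with $\cdot$, and $\epsilon$ is the empty one.

\section{Programs With a Real-Time Scheduler}\label{sec:prog}

\subsection{Syntax}

A program has finitely many threads, with distinct fixed priorities, and finitely many mutexes and variables. The set $\V$ of variables is split into the sets $\V_t$ of variables \emph{local} to a thread $t$, which occur in no other thread, and the set $\Vs$ of \emph{shared} variables. An environment maps $\V$ to $\R$, and a set $\E_0$ of initial environments is given.

Expressions are built from variables, non-deterministic constants $[c_1,c_2]$ and the operators $+,-,\times,/$. We write $c$ for $[c,c]$, and $\var(e)$ for the variables of $e$. An expression evaluates to a set of values, each operator being applied to all the values of its arguments. A division $/_\ell$ raises the \emph{error} $\ell$ when its divisor can be $0$, and this divisor produces no value.

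\emph{Data statements} are assignments $X\leftarrow e$ and guards $e\bowtie0?$, where $\bowtie$ is a comparison. \emph{Synchronizations} are $\sy{lock}(m)$, $\sy{unlock}(m)$, $\sy{yield}$ and $X\leftarrow\sy{islocked}(m)$, where $X$ is local. A thread is a control-flow graph with an initial node and edges labeled by statements. The graphs of distinct threads are disjoint. Structured programs are translated into graphs as usual; their structured and path-based semantics agree \cite{mine12}. An \emph{entry node} is an initial node or the target of a synchronization edge.

\subsection{Concrete Interleaving Semantics \texorpdfstring{$\PH$}{P-H}}

A scheduler state $h$ records the mutexes held by each thread, and whether the thread is ready, yielding, or waiting for a mutex. In the initial state $h_0$, all threads are ready and hold nothing. Only the ready thread of highest priority is \emph{enabled}.

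The statement $\sy{yield}$ makes its thread yielding, $\sy{lock}(m)$ makes it wait for $m$, and $\sy{unlock}(m)$ gives up $m$ if the thread holds it. The test $\sy{islocked}(m)$ returns $1$ if some thread holds $m$, and $0$ otherwise. At the end of each synchronization, a thread waiting for $m$ becomes ready and holds $m$ if it already holds it, or if $m$ is free and no higher thread waits for it. Hence no thread ever waits for a free mutex. A yielding thread may become ready at any time, by a \emph{wake-up} step. (In \cite{mine12}, wake-ups are merged with the preceding statement, which gives the same errors.)

An \emph{interleaving} starts from $h_0$, the initial nodes and an environment in $\E_0$. It consists of wake-ups and of statements executed atomically by enabled threads. The set $\PH$ contains the errors that an outgoing edge of the enabled thread can raise at the end of an interleaving.

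\subsection{Sequential Semantics With Interference}

Let $n$ be a node, $\sigma$ an environment and $K\subseteq\Vs\times\R$. A \emph{$K$-run} from $(n,\sigma)$ follows finitely many data edges from $n$, working on a private environment $\rho$ which is initially $\sigma$. Each occurrence of a variable $X$ evaluates, independently, to $\rho(X)$ or to any $v$ such that $(X,v)\in K$. We define three sets:
\begin{itemize}
\item $\Omega(n,\sigma,K)$ contains the errors that a data edge can raise after a $K$-run;
\item $W(n,\sigma,K)$ contains the pairs $(X,v)\in\Vs\times\R$ such that some $K$-run stores $v$ into $X$;
\item $F(n,\sigma,K)$ contains the tuples $(s,n',\rho,D)$ such that some $K$-run ends with environment $\rho$ at the source of a synchronization edge with label $s$ and target $n'$, having assigned exactly the shared variables in $D$.
\end{itemize}
All three are monotonic in $K$.

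\subsection{Concrete Interference Semantics \texorpdfstring{$\PC$ and $\PCp$}{P-C and P-C+}}\label{sec:pc}

A \emph{configuration} $c=(l,u)$ consists of the mutexes $l$ that a thread holds and the mutexes $u$ that it knows to be free. Initially, $c=(\emptyset,\emptyset)$. Two configurations are \emph{compatible}, written $(l,u)\asymp(l',u')$, if $l\cap l'=l\cap u'=u\cap l'=\emptyset$. A mutex $m$ is \emph{stable} for $t$ if no higher thread contains $\sy{lock}(m)$. Figure~\ref{fig:conf} shows how a synchronization moves to an intermediate configuration $\hat c$, and then to a new one.

\begin{figure}[t]
\centering
\begin{tabular}{lllcc}
statement & intermediate $\hat c$ & new & releases & acquires\\\hline
$\sy{lock}(m)$ & $(l,\emptyset)$ & $(l\cup\{m\},\emptyset)$ & all of $u$ & $m$\\
$\sy{unlock}(m)$ & $(l\setminus\{m\},u)$ & $\hat c$ & $m$ & \\
$\sy{yield}$ & $(l,\emptyset)$ & $\hat c$ & all of $u$ & \\
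$\sy{islocked}(m)=0$, $m$ stable & $(l,u)$ & $(l,u\cup\{m\})$ & & $m$\\
$\sy{islocked}(m)=1$, $m$ stable & $(l,u\setminus\{m\})$ & $\hat c$ & & \\
$\sy{islocked}(m)$, $m$ not stable & $(l,u)$ & $\hat c$ & &
\end{tabular}
\caption{Effect of synchronizations on a configuration $(l,u)$.}
\label{fig:conf}
\end{figure}

The semantics $\PC$ executes each thread $t$ alone, from $\E_0$, on pairs $(c,\theta)$ of a configuration and an environment. Both results of $\sy{islocked}$ are always considered. Reachable pairs and interferences form the least sets closed under the following rules, and $\PC$ is the set of errors raised.
\begin{description}
\item[Data.] Data statements are executed as in a $K_{t,c}$-run. Storing $v$ into a shared $X$ creates the \emph{weak} interference $(t,c,X,v)$. The set $K_{t,c}$ contains $(X,v)$ if there is a weak interference $(t',c',X,v)$ with $t'\neq t$ and $c'\asymp c$.
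\item[Release.] Releasing $m$ \emph{publishes} $(t,\hat c,m,X,\theta(X))$ if there is a weak interference of $t$ on $X$ whose configuration $(l',u')$ has $m\in l'$.
\item[Acquire.] When acquiring $m$, each shared $X$ either keeps its value or \emph{imports} the value $v$ of a published $(t',c',m,X,v)$ with $t'\neq t$ and $c'\asymp\hat c$.
\end{description}

\begin{figure}[t]
\centering
\begin{tabular}{l|l}
high & low\\\hline
$\sy{lock}(a);\ X\leftarrow1;$ & $\sy{lock}(b);$\\
$\sy{lock}(b);\ \sy{unlock}(a);$ & $\sy{lock}(a);$\\
$\sy{unlock}(b);\ \sy{yield}$ & $Z\leftarrow1/_\ell(X-1)$\\
\multicolumn{2}{c}{(a)}
\end{tabular}
\quad
\begin{tabular}{l|l}
high & low\\\hline
$T\leftarrow\sy{islocked}(m);$ & $\sy{lock}(m);$\\
$\sy{if}\ T=0\ \sy{then}\ X\leftarrow1;$ & $Z\leftarrow1/_\ell(X-1)$\\
$\sy{yield}$ & \\
\multicolumn{2}{c}{(b)}
\end{tabular}
\caption{Two errors missed by $\PC$. All variables are initially $0$.}
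\label{fig:cex}
\end{figure}

\begin{thm}\label{thm:cex}
For both programs of Fig.~\ref{fig:cex}, $\PH=\{\ell\}$ and $\PC=\emptyset$.
\end{thm}
\inapp{p:cex}

This concerns the printed definition, and says nothing about the analyzers derived from it. The informal explanation in \cite[\S4.4.1]{mine12} tags a published value with the mutexes held when it was \emph{written}. We follow that explanation, and also publish the stores protected by a mutex test. The semantics $\PCp$ is obtained by replacing the release rule with:
\begin{description}
\item[Release$^+$.] Releasing $m$ publishes $(t,c',m,X,\theta(X))$ for each weak interference of $t$ on $X$ whose configuration $c'=(l',u')$ has $m\in l'\cup u'$.
\end{description}
The soundness of $\PCp$ is part of (\ref{eq:main}).

\section{Weakly Consistent Memory}\label{sec:weak}

\subsection{Path Transformations \texorpdfstring{$\PW$}{P'-H}}

Miné's model \cite[Def.~3.4]{mine12} rewrites consecutive data statements in a control path by the rules below. There, $g_i$ is a guard on the expression $e_i$, and $s[e'/e]$ replaces some occurrences of $e$ in the expression of $s$ with $e'$.
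\begin{enumerate}
\item $X\leftarrow e_1\cdot X\leftarrow e_2\rw X\leftarrow e_2$, if $X\notin\var(e_2)$ and $\nonblock(e_1)$.
\item $X\leftarrow X\rw\epsilon$.
\item $X_1\leftarrow e_1\cdot X_2\leftarrow e_2\rw X_2\leftarrow e_2\cdot X_1\leftarrow e_1$, if $X_1\neq X_2$, $X_1\notin\var(e_2)$, $X_2\notin\var(e_1)$ and $\nonblock(e_1)$.
\item $g_1\cdot g_2\rw g_2\cdot g_1$, if $\noerror(e_2)$.
\item $X\leftarrow e_1\cdot g_2\rw g_2\cdot X\leftarrow e_1$, if $X\notin\var(e_2)$, and $\nonblock(e_1)$ or $\noerror(e_2)$.
\item $g_1\cdot X\leftarrow e_2\rw X\leftarrow e_2\cdot g_1$, if $X$ is local, $X\notin\var(e_1)$ and $\noerror(e_2)$.
\item $X\leftarrow e\cdot s\rw X\leftarrow e\cdot s[e/X]$, if $X\notin\var(e)$, and $e$ has only local variables and always exactly one value.
\item $s_1\cdots s_k\rw T\leftarrow e\cdot s_1[T/e]\cdots s_k[T/e]$, if $T$ is a fresh local variable, no $s_i$ assigns a variable of $e$, and $\noerror(e)$.
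\item $s\rw s[e'/e]$, if $e$ and $e'$ have only local variables, and the values and errors of $e'$ are always among those of $e$.
\end{enumerate}
Here $\nonblock(e)$ says that $e$ always has a value, and $\noerror(e)$ that it never raises an error. The set $\PW$ contains the errors of the interleavings in which each thread follows a rewritten path.

We make two conventions explicit. Rewriting never introduces a variable local to another thread. Also, $\noerror(e)$ must hold even if distinct occurrences of a shared variable take distinct values. The proof in \cite{mine12} uses the condition in this sense. Otherwise, rule~8 could insert $1/(1+X-X)$ into any thread and then separate its two reads, creating an error unrelated to the source.

\subsection{Admissible Compilations \texorpdfstring{$\PA$}{P-A}}

A \emph{compilation} replaces each thread $t$ with a graph, possibly infinite, over $\Vs$, $\V_t$ and new local variables called \emph{temporaries}. Temporaries have arbitrary initial values. The compilation comes with a map $\varphi$ from the entry nodes of the new graph to those of the source thread, which preserves the initial node.

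\begin{defi}\label{def:adm}
A compilation is \emph{admissible} if the following holds for every entry node $k$ of a compiled thread, every environment $\sigma$ and every $K\subseteq\Vs\times\R$. On the source side, $\sigma$ is restricted to $\V$.
\begin{enumerate}
\item $\Omega(k,\sigma,K)\subseteq\Omega(\varphi(k),\sigma,K)$.
\item $W(k,\sigma,K)\subseteq W(\varphi(k),\sigma,K)$.
\item For each $(s,k',\rho',D')\in F(k,\sigma,K)$, there is $(s,\varphi(k'),\rho,D)\in F(\varphi(k),\sigma,K)$ such that $\rho=\rho'$ on $\V$ and $D'\subseteq D$.
\end{enumerate}
The set $\PA$ is the union of the sets $\PH$ of all admissible compilations of the program.
\end{defi}

These conditions turn the invariant of Miné's proof \cite[\S A.7]{mine12} into a definition. We add $D'\subseteq D$, so that a completed run writes no shared variable that the matching source run leaves alone.

Admissible transformations include splitting $X\leftarrow X+1$ into $T\leftarrow X\cdot X\leftarrow T+1$, repeating a store of a constant, and replacing a local variable with a value established by a guard. They also include every rewriting of code on local variables that preserves its results and errors. Inventing a value, as in $X\leftarrow1\rw X\leftarrow42\cdot X\leftarrow1$, is excluded. Admissibility is only a safety condition. Compiled code may lose executions, or perform the stores of several feasible branches and then block.

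\begin{thm}\label{thm:rules}
$\PH\subseteq\PW\subseteq\PA$.
\end{thm}
\inapp{p:rules}

\section{Concrete Observation Semantics \texorpdfstring{$\PO$}{P-O}}\label{sec:exact}

We call \emph{region} the activity of a thread from an entry node up to its next synchronization, included. Within a region, admissible code may do whatever the source could do under the interferences that the code has \emph{evidence} for. Reading a value different from one's own last store is such evidence. A value read before any store is ambiguous, as it may be either an interference or the value at the entry of the region. Compiled code must be correct in both cases. The semantics therefore records the two kinds of reads separately, and quantifies over the entry environment.

A state consists of a scheduler state $h$, an environment $\mu$ and, for each thread, a tuple $(n,w,A,B)$. Here $n$ is the entry node of the current region, the partial map $w$ from $\Vs$ to $\R$ holds the last stores of the region, and $A,B\subseteq\Vs\times\R$. Initially, $h=h_0$, $\mu\in\E_0$, $n$ is the initial node, and $w,A,B$ are empty. A \emph{candidate} for thread $t$ is any environment $\sigma$ equal to $\mu$ on $\V_t$. It determines the interferences
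\[
  K_\sigma\;=\;B\;\cup\;\{(X,v)\in A\mid v\neq\sigma(X)\}.
\]
Besides wake-ups, the steps are the following actions of an enabled thread $t$.
\begin{description}
\item[Look] at $X\in\Vs$. If $X\notin\dom w$, add $(X,\mu(X))$ to $A$. If $X\in\dom w$ and $w(X)\neq\mu(X)$, add it to $B$.
\item[Store] $(X,v)$, provided that $(X,v)\in W(n,\sigma,K_\sigma)$ for every candidate $\sigma$. Set $\mu(X)$ and $w(X)$ to $v$.
\item[Exit] by $(s,n',\lambda)$, where $\lambda:\V_t\to\R$, provided that for every candidate $\sigma$ there is $D\supseteq\dom w$ with $(s,n',\sigma[w][\lambda],D)\in F(n,\sigma,K_\sigma)$. Replace $\mu$ with $\mu[\lambda]$, execute $s$, and reset the tuple to $(n',\emptyset,\emptyset,\emptyset)$.
\item[Raise] $\ell$, provided that $\ell\in\Omega(n,\sigma,K_\sigma)$ for every candidate $\sigma$. This ends the execution.
\end{description}
The set $\PO$ contains the errors that can be raised. Its definition mentions only the source program.

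\begin{thm}\label{thm:exact}
$\PO=\PA$. Moreover, each error of $\PO$ occurs in an admissible compilation whose threads are finite straight-line paths without temporaries.
\end{thm}
\inapp{p:exact}

Thus $\PO$ is the most precise semantics that is sound for all admissible compilations. Inside a region, it keeps neither a control point nor the order of the observations in $A$ and $B$. In this sense, flow-insensitive and non-relational interferences lose nothing between two synchronizations.

\section{Thread-Modular Semantics}\label{sec:modular}

The states of $\PO$ contain sets of values, and its steps interleave single accesses. We now remove both features. A region will run on a snapshot of the memory and commit its stores when it ends. The effect of races is restored by a flow-insensitive set of interferences.

\subsection{Concrete Region Semantics \texorpdfstring{$\PR$}{P-R}}

\subsubsection{Region steps}
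A \emph{key} $\kappa=(n,c,\sigma)$ consists of an entry node, a configuration and an environment, called the snapshot. An \emph{interference map} $J$ associates a subset of $\Vs\times\R$ with each key. We abbreviate $\Omega(n,\sigma,J(\kappa))$ to $\Omega_J(\kappa)$, and likewise for $W$ and $F$.

A state consists of $h$, an environment $\mu$, and a status for each thread. A thread is either \emph{idle} at $(n,c)$, or \emph{open} with a key $\kappa$ and a set $C\subseteq\Vs$. The set $C$ lists the variables committed by other threads since the snapshot. Initially, $h=h_0$, $\mu\in\E_0$, and each thread is idle at its initial node with $c=(\emptyset,\emptyset)$. An enabled thread $t$ has two kinds of \emph{$J$-steps}.
\begin{description}
\item[Enter.] If $t$ is idle at $(n,c)$, it becomes open with key $(n,c,\mu)$ and $C=\emptyset$.
\item[Exit.] If $t$ is open with $\kappa$ and $C$, choose $(s,n',\rho,D)\in F_J(\kappa)$ and a set $E$ with $D\setminus C\subseteq E\subseteq D$. Copy $\rho$ into $\mu$ on $E\cup\V_t$; we say that the variables of $E$ are \emph{committed}. Add $E$ to the set $C$ of every other open thread. Then execute $s$, and make $t$ idle at $n'$ with the new configuration given by Fig.~\ref{fig:conf}.
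\end{description}
The choice of $E$ expresses that either of two racing stores may come last.

Let $\Reach(J)$ be the set of states reachable by $J$-steps and wake-ups. Let $\Err(J)$ be the union of the $\Omega_J(\kappa)$ over the keys $\kappa$ that occur in these states. We call $J$ \emph{closed} if $W_J(\kappa')\subseteq J(\kappa)$ whenever two distinct threads are open with keys $\kappa$ and $\kappa'$ in a state of $\Reach(J)$.

\subsubsection{Program semantics}
We decompose this system in rely-guarantee style \cite{jones,mine14}. Let $G=(G_t)_t$ be a family of relations on states. The analysis of thread $t$ computes the least set $R_t(J,G)$ that contains the initial states and is closed under wake-ups, the $J$-steps of $t$, and the relations $G_{t'}$ for $t'\neq t$. It uses the code of no other thread. From these sets we obtain $\Phi(J,G)=(J',G')$, where:
\begin{itemize}
\item $G'_t$ is the set of $J$-steps of $t$ that start in $R_t(J,G)$;
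\item $J'(\kappa)$ is the union of the sets $W_J(\kappa')$ such that, for some $t$ and in some state of $R_t(J,G)$, thread $t$ is open with key $\kappa'$ and another thread is open with key $\kappa$.
\end{itemize}
The operator $\Phi$ is monotonic. Let $(J^*,G^*)$ be its least fixpoint. We define $\PR$ as the union of the sets $\Omega_{J^*}(\kappa)$ such that some thread $t$ is open with key $\kappa$ in a state of $R_t(J^*,G^*)$.

\begin{thm}\label{thm:fix}
The map $J^*$ is closed and $\PR=\Err(J^*)$. Moreover, $\PR\subseteq\Err(J)$ for every closed $J$.
\end{thm}
\inapp{p:fix}

\subsubsection{Soundness and precision}
The next two theorems hold with or without data-races, and they complete the chain~(\ref{eq:main}).

\begin{thm}\label{thm:sound}
$\PO\subseteq\PR$.
\end{thm}
\inapp{p:sound}

\begin{thm}\label{thm:precise}
$\PR\subseteq\PCp$.
\end{thm}
\inapp{p:precise}

\subsubsection{Completeness without data-races}
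An evaluation that fails still reads memory. To account for this, we allow interleavings to contain \emph{attempts}, in which an enabled thread evaluates the expression of an outgoing data edge without any effect. A data statement or an attempt \emph{reads} the variables of its expression, and an executed assignment \emph{writes} its target. Two accesses \emph{conflict} if they are made by distinct threads to the same variable and at least one is a write. The \emph{span} of a region extends from its first step to its synchronization, or to the end of the interleaving if it has none.

\begin{defi}
A program is \emph{race-free} if no interleaving of the source contains conflicting accesses in two regions whose spans intersect.
\end{defi}

Such accesses are never ordered by synchronization, so freedom from races in the happens-before sense implies this condition. The definition only involves interleavings that respect priorities. It therefore also accepts programs that rely on the scheduler for mutual exclusion.

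\begin{thm}\label{thm:drf}
If the program is race-free, then $\PH=\PW=\PA=\PO=\PR$.
\end{thm}
\inapp{p:drf}

The two programs used in \cite[\S4.4]{mine12} to illustrate the lack of relational and of flow-sensitive interferences are race-free, so $\PR$ is exact on them. In the second one, all variables start at $0$, the high thread is $X\leftarrow1;\ Z\leftarrow1/(Y-1);\ \sy{yield}$ and the low thread is $T\leftarrow1/X;\ Y\leftarrow1$. Here $\PR=\emptyset$, while $\PCp$ contains both divisions. The inclusion of Thm.~\ref{thm:precise} can thus be strict.

\subsubsection{Multiprocessors}
The proofs of (\ref{eq:main}) and Thm.~\ref{thm:drf} use priorities only to show that a stable mutex found free remains free. They apply unchanged to a scheduler that enables all ready threads, provided that no mutex is declared stable.

\subsection{Abstracting \texorpdfstring{$\PR$}{P-R}}

A state of the region semantics consists of finite control information and at most one environment per thread, in addition to $\mu$. Hence $J$, $G_t$ and $R_t$ can be encoded as subsets of real spaces of fixed dimension. The operator $\Phi$ is then built from assignments, guards, unions, intersections, projections and least fixpoints. Any numerical domain with sound versions of these operations and a widening yields a terminating analysis whose output contains $\PR$, by the usual fixpoint approximation argument \cite{cousot}.

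The relations $G_t$ are never applied inside a region, where the analysis is sequential and consults only $J$. An abstraction may forget how $J(n,c,\sigma)$ depends on $\sigma$, and keep one abstract set of values per entry node, configuration and variable. Theorems~\ref{thm:precise} and~\ref{thm:drf} are statements about concrete semantics, and an abstraction may of course add false alarms.

\section{Programs Over Finite Data}\label{sec:finite}

In this section, we replace $\R$ with the field $\mathbb{F}_5$. Intervals and comparisons refer to the representatives $0,\dots,4$, and all variables start at $0$. The preceding results keep their proofs.

\begin{thm}\label{thm:pspace}
Over $\mathbb{F}_5$, deciding whether $\ell\in\PA$, given a program and $\ell$, is PSPACE-complete.
\end{thm}
\inapp{p:pspace}

\begin{thm}\label{thm:undec}
Over $\mathbb{F}_5$, it is undecidable whether $\ell\in\PW$, even for programs with two threads and two shared variables.
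\end{thm}
\inapp{p:undec}

So no computable semantics is sound and complete for the nine rules, and $\PW\neq\PA$ for some programs. The rules preserve the order of arbitrarily long sequences of updates to each variable, while letting two such sequences drift apart. Admissible compilations need not preserve this order, and a set of observations then suffices.

\section{Related Work}\label{sec:related}

\subsection{Interferences}
The language, the scheduler, the sequential semantics with interference and the configurations all come from Miné \cite{mine12}. He later gave a thread-modular semantics that is complete for sequential consistency \cite{mine14}. Our operator $\Phi$ applies this decomposition, which goes back to rely-guarantee reasoning \cite{jones}, to whole regions. Schwarz et al.\ improved the lock-based analysis of \cite{mine12}, proved their variants sound from a local trace semantics \cite{schwarz21}, and designed relational analyses \cite{schwarz23}. They assume sequential consistency and do not model priorities. Tobler and Smith \cite{tobler} recently proposed a domain of conditional writes for interleaved atomic statements. We are not aware of an earlier report of Thm.~\ref{thm:cex}.

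\subsection{Race-Free Programs}
The closest result to Thm.~\ref{thm:drf} is by Mukherjee et al.\ \cite{mukherjee}. Their thread-local semantics is sound and complete for race-free programs, but race freedom is a hypothesis of its soundness. For $\PR$, it is needed only for completeness. Private copies merged at synchronizations are also familiar from snapshot isolation \cite{berenson}. Cheeseman et al.\ \cite{cheeseman} use them to give Java a new semantics, which agrees with the usual one on race-free programs and raises an exception on conflicting updates. We instead have to cover what racy compiled code does. Conflicts between overlapping regions are taken from Lucia et al.\ \cite{lucia}, and reasoning on the first race of an execution is a classic technique \cite{adve}.

\subsection{Weakly Consistent Memories}
Kusano and Wang \cite{kusano} and Suzanne and Miné \cite{suzanne} designed thread-modular analyses for hardware models. On racy programs, these can prove properties that fail for some admissible compilation. \v{S}ev\v{c}\'{\i}k \cite{sevcik} proved that semantic classes of eliminations and reorderings are safe for race-free programs. Cho et al.\ \cite{cho} validate optimizations for a weak model by sequential refinement. Both works also allow some code motion across synchronizations, which we do not. Justifying a store by a sequential run of its thread is reminiscent of certification in the promising semantics \cite{kang}. Our contribution in this area is the converse inclusion $\PO\subseteq\PA$: every reported error is realized by a compilation.

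\subsection{Decidability}
Reachability is undecidable for several models that let stores overtake loads \cite{atig,abdulla,conrado}. We borrow from these works the idea of encoding Post's correspondence problem in streams of accesses that drift apart. Theorem~\ref{thm:undec} adapts it to Miné's rules and to a real-time scheduler, under which only the low thread can be preempted.

\section{Conclusion}\label{sec:conclusion}

For Miné's real-time programs, with mutex tests stored in local variables, we characterized exactly the errors of all admissible compilations. We derived a thread-modular semantics that is sound for these compilations, exact on race-free programs, and at least as precise as the repaired original semantics.

Three extensions seem worth pursuing. One is to allow code motion into critical sections. Another is to support atomic variables and dynamic priorities. The last is to find abstractions of the relations $G_t$ that retain the scalability of the original analyzer, and to evaluate them on industrial code.

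\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:cex}}\label{p:cex}

In both programs, the high thread runs first, stores $1$ into $X$, and yields while holding no mutex. The low thread then raises $\ell$. In $\PC$, we show that it can only read $X=0$.

In (a), the only weak interference has configuration $(\{a\},\emptyset)$. It is incompatible with the configuration $(\{a,b\},\emptyset)$ of the read. Releasing $b$ publishes nothing, since $X$ is not written under $b$. Releasing $a$ publishes $X$ with the tag $(\{b\},\emptyset)$. The low thread acquires $a$ with $\hat c=(\{b\},\emptyset)$, and so cannot import it.

In (b), the only weak interference has configuration $(\emptyset,\{m\})$. It is incompatible with the configuration $(\{m\},\emptyset)$ of the read. Nothing is published, since $X$ is never written while $m$ is held. \qed

\subsection{Proof of Theorem~\ref{thm:rules}}\label{p:rules}

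The first inclusion uses the empty rewriting. For the second, let $q$ and $q'$ be sequences of data statements. We say that $q'$ \emph{refines} $q$ if, for all $\sigma$ and $K$:
\begin{itemize}
\item the errors and shared stores of the $K$-runs of $q'$ from $\sigma$, complete or not, are among those of $q$;
\item each complete $K$-run of $q'$ is matched by a complete $K$-run of $q$ that has the same final environment and assigns at least the same shared variables.
\end{itemize}
Refinement is preserved by adding a prefix and a suffix. We check that each right-hand side refines its left-hand side. Under any $K$, an expression satisfying $\nonblock$ still has a value, and one satisfying $\noerror$ still raises no error.

\emph{Rule 1.} The first assignment can always be executed, and it does not affect $e_2$.

\emph{Rule 2.} The source may read its private value of $X$, which leaves the environment unchanged.

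\emph{Rules 3--6.} Neither statement affects the evaluation of the other, so the complete runs correspond. The statement that was first is evaluated by the source in any case. It remains to consider the errors and shared stores of the statement that moves to the front. In rule~3, and in rule~5 with $\nonblock(e_1)$, the source can always reach that statement. In the other cases, it raises no error and stores into no shared variable.

\emph{Rule 7.} No interference affects $e$. After the assignment, its only value is the private value of $X$, which a read of $X$ may return. Its errors were already raised by the assignment.

\emph{Rule 8.} The new assignment raises no error. The value of $T$ is a possible value of $e$ at every replaced occurrence, since no $s_i$ assigns a variable of $e$. Final environments may differ on $T$ only, which occurs nowhere in the context.

\emph{Rule 9.} No interference affects $e$ or $e'$, and operators are monotonic in the value sets of their arguments.

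Cut a source path at its synchronizations. By transitivity, each segment of a rewritten path refines the corresponding source segment, up to the final values of temporaries. Now compile $t$ into a tree with one branch from the root for each rewritten path. Let $\varphi$ map the node after the $i$-th synchronization of a branch to the node that its source path reaches after its $i$-th synchronization. This compilation is admissible, and its set $\PH$ is $\PW$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{p:exact}

\paragraph{Soundness: $\PA\subseteq\PO$.}
We simulate an interleaving of an admissible compilation, keeping the same scheduler state and shared memory. Let $k$ be the entry node of the current region of the compiled thread $t$. The simulating tuple $(n,w,A,B)$ has $n=\varphi(k)$, and $\mu$ holds on $\V_t$ the values that these variables had at $k$. We extend each candidate $\sigma$ with the values that the temporaries had at $k$, and maintain the following invariant.
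\begin{quote}
For every candidate $\sigma$, the statements that $t$ has executed since $k$ form a $K_\sigma$-run from $(k,\sigma)$. This run has assigned the shared variables $\dom w$. Its private environment holds the actual values of the locals and temporaries of $t$, and equals $\sigma[w]$ elsewhere.
\end{quote}
Steps of other threads preserve the invariant, as they change neither the tuple of $t$ nor its candidates.

Before $t$ evaluates an expression, the simulation looks at all its shared variables. For each such $X$ and each candidate $\sigma$, we then have $\mu(X)=\sigma[w](X)$ or $(X,\mu(X))\in K_\sigma$. Hence every actual value or error of the expression is also possible in the $K_\sigma$-run. A guard or a local assignment needs no further step. A store of $v$ into a shared $X$ satisfies $(X,v)\in W(k,\sigma,K_\sigma)$ for every candidate. By condition~2 of Def.~\ref{def:adm}, the step Store is allowed. Likewise, condition~1 allows Raise for each error of the expression.

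Suppose that $t$ executes a synchronization $s$ leading to $k'$, and let $\lambda$ give the actual values of $\V_t$ just before. For every candidate $\sigma$, the set $F(k,\sigma,K_\sigma)$ contains a tuple $(s,k',\rho',\dom w)$ with $\rho'=\sigma[w][\lambda]$ on $\V$. By condition~3, Exit by $(s,\varphi(k'),\lambda)$ is allowed. It restores the invariant for the next region.

\paragraph{Completeness: $\PO\subseteq\PA$.}
Take an execution of the observation semantics that raises $\ell$. We compile each thread $t$ into the path obtained by translating its steps in order. Below, $\mu(X)$ denotes the constant found in the state where the step is taken.
\begin{itemize}
\item The first step of each region is preceded by the guards $Y-\mu(Y)=0?$ for all $Y\in\V_t$.
\item Look at $X$ becomes $X-\mu(X)=0?$.
\item Store $(X,v)$ becomes $X\leftarrow v$.
\item Exit by $(s,n',\lambda)$ becomes the assignments $Y\leftarrow\lambda(Y)$ for all $Y\in\V_t$, followed by $s$. The map $\varphi$ sends the target of this edge to $n'$.
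\item Raise $\ell$ becomes $1/_\ell\,0=0?$.
\end{itemize}
Under the schedule of the given execution, all guards before the last one succeed, and the compiled program raises $\ell$.

To check admissibility, fix an entry node $k$ of the path, and arbitrary $\sigma$ and $K$. If $\sigma$ fails one of the initial guards, then $\Omega$, $W$ and $F$ are empty at $(k,\sigma,K)$. Otherwise, $\sigma$ is a candidate throughout the corresponding region. Consider a $K$-run from $(k,\sigma)$ that has gone through the translations of some Look and Store steps, and let $w,A,B$ be the components of $t$ after these steps. By induction, its private environment is $\sigma[w]$, it has assigned the shared variables $\dom w$, and
\[
  K_\sigma\subseteq K .
\]
Indeed, a Look adds $(X,\mu(X))$ to $K_\sigma$ only when $\mu(X)\neq\sigma[w](X)$. In that case, the guard can only be passed if $(X,\mu(X))\in K$.

The side condition of the next Store, Exit or Raise holds for the candidate $\sigma$ with $K_\sigma$. By monotonicity, it holds with $K$. These are the three conditions of Def.~\ref{def:adm}. \qed

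\subsection{Proof of Theorem~\ref{thm:fix}}\label{p:fix}

Write $R_t^*=R_t(J^*,G^*)$. Each state of $\Reach(J^*)$ lies in all the $R_t^*$, by induction on executions. Indeed, a step of $t$ from a state of $R_t^*$ belongs to $G_t^*$, and so is available in the analysis of every thread. The fixpoint equation for $J^*$ then shows that $J^*$ is closed, and we get $\Err(J^*)\subseteq\PR$.

Conversely, let $J$ be closed, and let $G_t$ be the set of $J$-steps of $t$ that start in $\Reach(J)$. Then $R_t(J,G)\subseteq\Reach(J)$, hence $\Phi(J,G)\subseteq(J,G)$. By Tarski's theorem, $(J^*,G^*)\subseteq(J,G)$. So $R_t^*\subseteq\Reach(J)$ and $\PR\subseteq\Err(J)$. Taking $J=J^*$ gives the equality. \qed

\subsection{Proof of Theorem~\ref{thm:sound}}\label{p:sound}

Let $J=J^*$. We simulate an execution of the observation semantics, with memory $\mu_O$, by $J$-steps, with memory $\mu_R$. A region is entered just before its first observation step, and exited at its Exit step. Two regions \emph{overlap} if both are open in some state. The two executions have the same scheduler states, entry nodes and local variables. In particular, the snapshot $\sigma$ of an open region is a candidate. We maintain two invariants.
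\begin{enumerate}
\item[(a)] For each shared $X$, $\mu_R(X)=\mu_O(X)$, unless the last Store to $X$ was made by a region that is still open.
\item[(b)] An open region with key $\kappa=(n,c,\sigma)$ has $K_\sigma\subseteq J(\kappa)$, and all its Stores so far belong to $W_J(\kappa)$.
\end{enumerate}
Consider a step of a region $r$ with key $\kappa=(n,c,\sigma)$.

\emph{Look at $X$.} If the last Store to $X$ was made by $r$, nothing is added. If it was made by an overlapping region with key $\kappa'$, then $(X,\mu_O(X))\in W_J(\kappa')\subseteq J(\kappa)$, by (b) and closedness. Otherwise, the last Store, if any, was made by a region that exited before $r$ was entered. Then $X\notin\dom w$, and (a) at the entry of $r$ gives $\mu_O(X)=\sigma(X)$. So $K_\sigma$ does not change.

\emph{Store or Raise.} Apply the side condition to the candidate $\sigma$. By (b), the store is in $W_J(\kappa)$, and the error is in $\Omega_J(\kappa)\subseteq\Err(J)=\PR$.

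\emph{Exit by $(s,n',\lambda)$.} In the same way, we obtain $(s,n',\rho,D)\in F_J(\kappa)$ with $\rho=\sigma[w][\lambda]$ and $\dom w\subseteq D$. We choose
\[
  E=(D\setminus C)\cup\{X\mid\text{the last Store to $X$ was made by $r$}\},
\]
which satisfies $D\setminus C\subseteq E\subseteq D$. We check (a) for each shared $X$. If the last Store to $X$ was made by $r$, then $X$ is committed with the value $w(X)=\mu_O(X)$. If it was made by another open region, (a) requires nothing.

In the remaining case, $\mu_R(X)=\mu_O(X)$ before the step, and we show that $\mu_R(X)$ does not change. This is clear unless $X\in D\setminus C$. As $X\notin C$, we have $\mu_R(X)=\sigma(X)$. Moreover, $X\notin\dom w$. Otherwise, the last Store to $X$ would follow one by $r$, and its region would have exited while $r$ was open. By our choice of $E$, it would have committed $X$ and put it into $C$. Hence $\rho(X)=\sigma(X)=\mu_R(X)$. \qed

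\subsection{Proof of Theorem~\ref{thm:precise}}\label{p:precise}

Take the sets $K_{t,c}$ from the least solution that defines $\PCp$. Let $J(n,c,\sigma)=K_{t,c}$, where $t$ is the thread of $n$. By Thm.~\ref{thm:fix}, it suffices to prove that $J$ is closed and that $\Err(J)\subseteq\PCp$. Fix an execution by $J$-steps.

\paragraph{Mutual exclusion.}
A thread is \emph{pending} between an acquiring synchronization and its next Enter. The \emph{claim} of a thread is the intermediate configuration of that synchronization if the thread is pending, and its current configuration otherwise.

A thread holds every mutex in the first component of its claim, because it can only enter after $\sy{lock}(m)$ once it has obtained $m$. Every mutex $m$ in the second component of its configuration is free. Indeed, $m$ was free when it was tested, so no thread was waiting for it. Since then, the thread has executed neither $\sy{lock}$ nor $\sy{yield}$, so it has remained ready and no lower thread has run. No higher thread locks $m$, as $m$ is stable.

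It follows that \emph{the claims of distinct threads are always compatible}. It also follows that a test of $m$ returns $1$ only when $m\notin u$. By Fig.~\ref{fig:conf}, a mutex therefore leaves a component of a claim only when it is released.

\paragraph{Invariant.}
We attach an environment $\theta_t$ to each thread, initially equal to $\mu$, and maintain the following for all threads $t$ and shared variables $X$.
\begin{enumerate}
\item[(i)] $\theta_t=\mu$ on $\V_t$. In $\PCp$, thread $t$ reaches its current entry node with its current configuration and with $\theta_t$. If $t$ is pending, this remains true after applying to $\theta_t$ any imports allowed by its acquisition.
\item[(ii)] Either $\theta_t(X)=\mu(X)$, or $X$ was last committed by another thread, from a configuration compatible with the claim of $t$.
\item[(iii)] If $X$ was last committed by $t$ from $c'$, then $(t,c',X,\mu(X))$ is a weak interference. If moreover $m$ is in a component of $c'$ but not in the same component of the claim of $t$, then $(t,c',m,X,\mu(X))$ is published.
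\item[(iv)] If $t$ is open with key $(n,c,\sigma)$ and set $C$, then $\theta_t(X)=\sigma(X)$ or $(X,\sigma(X))\in K_{t,c}$. If $X\in C$, then $X$ was last committed by another thread, from a configuration compatible with $c$.
\end{enumerate}
By (i) and (iv), every $K_{t,c}$-run from $(n,\sigma)$ can be \emph{replayed} in $\PCp$ from $(c,\theta_t)$. The replay follows the same edges, reads and stores the same values, and can raise the same errors.

\paragraph{Enter.}
Let $\hat c$ and $c$ be the claims of $t$ before and after the step. Take $X$ with $\theta_t(X)\neq\mu(X)$. By (ii), it was last committed by some $t'\neq t$ from some $c'\asymp\hat c$. If $c'\asymp c$, we leave $\theta_t(X)$ unchanged.

Otherwise, $t$ was pending on a mutex $m$, and the incompatibility comes from an occurrence of $m$ in a component of $c'$. The claim of $t'$ is compatible with $c$, so it lacks this occurrence. By (iii), $(t',c',m,X,\mu(X))$ is published. Since $c'\asymp\hat c$, it can be imported, and we set $\theta_t(X)=\mu(X)$.

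This preserves (i) and (ii). The claim only grows, so (iii) is preserved. Finally, (iv) follows from (ii) and (iii), as $\sigma=\mu$ and $C=\emptyset$.

\paragraph{Exit.}
Let $t$ exit from configuration $c$ with $(s,n',\rho,D)$ and $E$. Replace $\theta_t$ with the final environment of the replayed run. It equals $\rho$ on $\V_t\cup D$ and is unchanged elsewhere.

For $X\in E$, we now have $\theta_t(X)=\mu(X)$, and the replay creates the weak interference $(t,c,X,\mu(X))$. The claims of the other threads are compatible with $c$, so (ii) and (iv) hold for them. For $X\in D\setminus E$, we have $X\in C$, and (iv) gives the second alternative of (ii). The other shared variables are unaffected.

Then execute $s$ in $\PCp$, with the actual result if it is a test, and postpone its imports. This gives (i). The claim of $t$ can only shrink, so (ii) is preserved. If $X$ was last committed by $t$, from $c'$, then $\theta_t(X)=\mu(X)$ by (ii). Each mutex $m$ that leaves a component of the claim is released. If $m$ occurs in $c'$, Release$^+$ publishes $(t,c',m,X,\mu(X))$, which preserves (iii).

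\paragraph{Conclusion.}
By replay, the errors of every open key belong to $\PCp$. Suppose that $t\neq t'$ are open with keys $\kappa=(n,c,\sigma)$ and $\kappa'=(n',c',\sigma')$. Then $c\asymp c'$. By replay, each $(X,v)\in W_J(\kappa')$ yields a weak interference $(t',c',X,v)$. Hence $(X,v)\in K_{t,c}=J(\kappa)$, and $J$ is closed. \qed

\subsection{Proof of Theorem~\ref{thm:drf}}\label{p:drf}

By (\ref{eq:main}), it suffices to prove $\PR\subseteq\PH$. Let $J_0$ map every key to $\emptyset$, and take an execution by $J_0$-steps. To each exited region, attach the $\emptyset$-run that justified its exit. To each region still open at the end, attach any $\emptyset$-run from its node and snapshot, optionally followed by an attempt. Form the schedule that performs each attached run without interruption at the Enter of its region, and each synchronization at its Exit. Wake-ups stay in place.

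\paragraph{Claim.}
\emph{This schedule is an interleaving in which every expression evaluates as in the attached run, and overlapping regions have no conflicting accesses.}

We argue by induction along the schedule. Data statements do not change the scheduler state, so each step is taken by an enabled thread. Consider a data step or attempt of a region $r$. An earlier region that overlaps $r$ is open when $r$ is entered. If it has made an access, its span thus contains the current step. So, if a read of the current step conflicted with an access of such a region, attempting the step would contradict race freedom.

Let $X$ be read by the step. If $X$ is local, or was assigned earlier in $r$, it has the same value in the interleaving as in the attached run. Otherwise, consider the regions entered before $r$ that write $X$. By the preceding argument, they all exited before $r$ was entered. By induction, no two of them overlap. Each therefore exited with $X\notin C$ and committed $X$, and they did so in the order in which they were entered. The snapshot of $r$ thus holds the last value written by the last of them, or the initial value if there is none. This is the value of $X$ in the interleaving.

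The step can therefore be performed as in the attached run. If its write conflicted with an access of an overlapping region, we would again contradict race freedom. This proves the claim.

\paragraph{Conclusion.}
Let $J_1(\kappa)$ be the union of the sets $W_{J_0}(\kappa')$ such that distinct threads are open with keys $\kappa$ and $\kappa'$ in a state of $\Reach(J_0)$. Take $(X,v)\in J_1(\kappa)$. No $\emptyset$-run from $\kappa$ leads to a data edge that reads $X$. Otherwise, we could attach this run and an attempt to $\kappa$, and a run storing $(X,v)$ to $\kappa'$, against the claim.

By induction on their length, the $J_1(\kappa)$-runs from $\kappa$ are therefore its $\emptyset$-runs, and they lead to the same errors. So $\Omega$, $W$ and $F$ are the same for $J_1$ as for $J_0$. It follows that $\Reach(J_1)=\Reach(J_0)$, that $J_1$ is closed, and that $\PR\subseteq\Err(J_1)=\Err(J_0)$.

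Finally, let $\ell\in\Omega_{J_0}(\kappa)$ for a reachable key $\kappa$. Stop an execution at the Enter that creates $\kappa$, and attach to this region a run followed by an attempt that raises $\ell$. The claim gives $\ell\in\PH$. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}\label{p:pspace}

By Thm.~\ref{thm:exact}, it suffices to explore the observation semantics. Its states have polynomial size, since $A$ and $B$ have at most $5|\Vs|$ elements each. To check a step, we enumerate the candidates one at a time. For each, we solve a reachability problem on triples made of a node, a private environment and a set of assigned variables, and these also have polynomial size. Savitch's theorem gives membership in PSPACE.

A program with one thread is race-free, so $\PA=\PH$ by Thm.~\ref{thm:drf}. Such a program can simulate a linear bounded automaton on a given input, with a bounded number of variables per tape cell, and divide by zero on acceptance. This acceptance problem is PSPACE-hard \cite{hu}. \qed

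\subsection{Proof of Theorem~\ref{thm:undec}}\label{p:undec}

Given pairs $(u_i,v_i)_{1\le i\le k}$ of non-empty words over $\{1,2\}$, it is undecidable whether $u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r}$ for some sequence with $i_1=1$ \cite{hu}. For $a\in\{1,2\}$, let $\mathit{put}(X,a)$ be the assignment
\[
  X\leftarrow a+(3-a)\times(X\times X\times X\times X).
\]
In $\mathbb{F}_5$, it stores $a$ if $X=0$, and $3$ otherwise. Let $\beta_i$ perform $\mathit{put}(X,a)$ for the successive letters $a$ of $u_i$, and then $\mathit{put}(Y,a)$ for those of $v_i$. The program has shared variables $X$ and $Y$, and two threads:
\[
\begin{array}{ll}
\text{low:} & \beta_1;\ \sy{while}\ [0,1]=0\ \sy{do}\ (\sy{if}\ [0,1]=0\ \sy{then}\ \beta_1;\ \dots;\ \sy{if}\ [0,1]=0\ \sy{then}\ \beta_k);\\
 & \sy{unlock}(m);\ \sy{if}\ X=0\ \sy{then}\ \sy{if}\ Y=0\ \sy{then}\ Z\leftarrow1/_\ell\,0\\[4pt]
\text{high:} & \sy{while}\ 0=0\ \sy{do}\ (\sy{yield};\ \sy{if}\ X-Y=0\ \sy{then}\ \sy{if}\ X-3\neq0\ \sy{then}\ (X\leftarrow0;\ Y\leftarrow0)).
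\end{array}
\]

\paragraph{From a solution to an error.}
Take the path of the low thread that executes $\beta_{i_1},\dots,\beta_{i_r}$. Rule~5 moves the guards of its first region to the front. Rule~3 then makes the assignments to $X$ and $Y$ alternate. After each pair of assignments we have $X=Y\in\{1,2\}$, and we wake the high thread, which resets both to $0$. At the end $X=Y=0$, so $\ell\in\PW$.

\paragraph{From an error to a solution.}
Suppose that an interleaving of rewritten paths raises $\ell$. We use the refinement property of Appendix~\ref{p:rules}. Regions of the high thread run without interruption, and the low thread resumes only after they are completed. By refinement with $K=\emptyset$, each completed one either leaves $(X,Y)$ unchanged or \emph{resets} a pair $(a,a)$, $a\neq3$, to $(0,0)$.

The error is raised by the second region of the low thread, which stores into no shared variable. If that region never ran with $(X,Y)=(0,0)$, the pair would be constant while it runs. It would then be an $\emptyset$-run from a pair other than $(0,0)$, and could not raise $\ell$. So $(X,Y)=(0,0)$ at some time after the first region has completed.

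This first region is rewritten from a source segment that puts $u=u_{i_1}\cdots u_{i_r}$ into $X$ and $v=v_{i_1}\cdots v_{i_r}$ into $Y$, with $i_1=1$. Call an assignment to $X$ or $Y$ an \emph{update}. By induction on the rewriting, the expression of each update keeps four occurrences of its target and contains no other shared variable. Indeed, under this hypothesis, rules~1 and~2 cannot delete an update, and rule~7 cannot propagate one. Inside an update, rules~7--9 only exchange sub-expressions without shared variables; for rule~8, this is because the extracted expression cannot contain the target. Also, rule~3 cannot swap two updates of the same variable. The updates of each variable therefore all survive, in their original order.

Each update still computes the same function of its target. To see this, rename the target of each update, within that statement and throughout the rewriting, to a new shared variable of its own. All side conditions still hold. Let $\sigma$ give each new variable the value that its update finds in the interleaving, and let $K=\{X,Y\}\times\mathbb{F}_5$. The execution of the region is then a $K$-run of the renamed rewritten segment from $\sigma$. By refinement, each update stores the value that the original $\mathit{put}$ would store.

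Neither an update nor a reset removes the value $3$. Since $(0,0)$ is reached, every update finds $0$ and stores its letter. That letter is erased by a reset before the next update of the same variable, and the last letters are erased too. The $j$-th reset of a non-zero pair thus erases both the $j$-th letter of $u$ and the $j$-th letter of $v$, and these letters are equal. Hence $u=v$. \qed

\end{document}
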